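# Stable Geodesic Extrapolation and Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly robust estimator of the geodesic average treatment effect prolongs the geodesic from a fitted value through an observed outcome by the inverse propensity score. We ask for which outcome spaces and propensity scores this estimator is Lipschitz in the fitted values, with a constant that does not depend on the data. In a uniquely extendable Hadamard space, any propensity score other than $1/2$ forces the space to be a Hilbert space. At $1/2$ the condition is that the point reflections be uniformly Lipschitz, a bi-Lipschitz version of Cartan's definition of a symmetric space. Our main theorem classifies the Hadamard manifolds of bounded geometry with this property, without assuming any group action. They are exactly the Riemannian products of a symmetric space and manifolds that are uniformly comparable to a real hyperbolic space in polar coordinates about every point. In particular, the universal cover of a closed nonpositively curved manifold has uniformly Lipschitz reflections only if they are isometries.

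## 1. Introduction

Augmented inverse probability weighting (Robins et al., 1994) replaces an outcome $Y$ by the pseudo-outcome $\mu+\kappa(Y-\mu)$, where $\mu$ is a fitted value and $\kappa$ is an inverse probability weight. An error in $\mu$ is multiplied by $|\kappa-1|$, however far $\mu$ lies from $Y$. Methods for random objects keep this property when they augment a linear representative, such as a quantile function (Lin et al., 2023), a Hilbert space embedding (Bhattacharjee et al., 2025) or a risk function (Zhou, 2026).

Kurisu et al. (2024) proposed an intrinsic pseudo-outcome, the point $\gamma_{\mu,Y}(\kappa)$ on the extended geodesic from $\mu$ through $Y$. Their Assumption 4.2 requires it to be Lipschitz in $\mu$, with a constant that depends only on the overlap bound, and they state that this is automatic in CAT(0) spaces. Nonpositive curvature does control interpolation, but it works against extrapolation. Here we ask in which nonpositively curved spaces, and for which treatment probabilities, such a bound holds.

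The answer changes at probability $1/2$. If the assignment is unbalanced, one arm has $\kappa>2$, and we show that only Hilbert spaces qualify. Under a fair coin, $\kappa=2$ and the pseudo-outcome is the reflection of $\mu$ through $Y$. Symmetric spaces are defined by the requirement that these reflections be isometries, so they qualify. Our main result is a converse. If the reflections of an irreducible Hadamard manifold of bounded geometry have a common Lipschitz constant, however large, then the manifold is isometric to a symmetric space or is a bounded distortion of a real hyperbolic space. The second alternative does produce nonsymmetric examples, but none of them has a compact quotient.

Other relaxations of Cartan's definition have been studied. Volume-preserving reflections (D'Atri and Nickerson, 1969) do not force symmetry (Damek and Ricci, 1992). Eberlein (1988) characterized symmetric spaces of higher rank through the action of the reflections at infinity, and we use his theorem. Buyalo and Schroeder (2014) characterized boundaries of rank one symmetric spaces by Möbius inversions, and Freeman and Le Donne (2021) studied a quasi-Möbius version. For closed manifolds there are rigidity theorems based on expansion rates of the geodesic flow (Katok, 1982; Sadovskaya, 2005; Butler, 2018), and a recent preprint announces entropy rigidity in negative curvature (OpenAI, 2026). Together with our Theorem 4.1 and Lemma C.1, that preprint would give another route to Corollary 4.1 in strictly negative curvature. We do not use it. These dynamical theorems need a compact quotient, whereas our classification needs no isometries at all. We know of no earlier classification under a Lipschitz condition on the reflections.

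Section 2 defines stability and relates it to the estimator. Sections 3 and 4 treat unbalanced and balanced assignment, and Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2. Geodesic extrapolation for random objects

### 2.1. Preliminaries on Hadamard spaces

A *Hadamard space* is a complete CAT(0) space (Bridson and Haefliger, 1999). Except in Proposition 2.2 and Remark 3.1, $(\mathcal M,d)$ is a Hadamard space with more than one point that is *uniquely extendable*: every nontrivial geodesic segment lies on exactly one geodesic line. We write $\gamma_{\alpha,\beta}:\mathbb R\to\mathcal M$ for the constant speed geodesic with $\gamma_{\alpha,\beta}(0)=\alpha$ and $\gamma_{\alpha,\beta}(1)=\beta$. The dilations $\delta_\beta^\lambda(\alpha)=\gamma_{\beta,\alpha}(\lambda)$ satisfy
$$
\delta_\beta^\lambda\circ\delta_\beta^{\lambda'}=\delta_\beta^{\lambda\lambda'},\qquad \gamma_{\alpha,\beta}(\kappa)=\delta_\beta^{1-\kappa}(\alpha), \tag{2.1}
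$$
and $\delta_\beta^\lambda$ is $\lambda$-Lipschitz for $0\le\lambda\le1$. The dilation with $\lambda=-1$ is the *reflection* through $\beta$.

A *Hadamard manifold* is a complete, simply connected smooth Riemannian manifold of nonpositive sectional curvature. Its curvature tensor is denoted by $R$. All Jacobi fields below are normal fields along unit speed geodesics.

**Example 2.1 (Symmetric spaces).** A Hadamard manifold is *symmetric* if all its reflections are isometries, or equivalently if $\nabla R=0$. Examples are Euclidean spaces, real and complex hyperbolic spaces, and symmetric positive-definite (SPD) matrices with the affine-invariant metric.

**Example 2.2 (Nearly hyperbolic manifolds).** We call a Hadamard manifold of dimension at least two *nearly hyperbolic* if there are $\chi>0$ and $c\ge1$ such that every Jacobi field with $J(0)=0$ satisfies
$$
c^{-1}\,\frac{\sinh\chi t}{\chi}\,|J'(0)|\le |J(t)|\le c\,\frac{\sinh \chi t}{\chi}\,|J'(0)|,\qquad t\ge0 .
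$$
Equivalently, in polar coordinates about any point, lengths are within a factor $c$ of those in constant curvature $-\chi^2$. Every nonpositively curved, compactly supported perturbation of the real hyperbolic metric is nearly hyperbolic; see Appendix A.

### 2.2. Stability of the doubly robust estimator

**Definition 2.1.** For $\kappa>1$, let
$$
C(\kappa)=\sup_{\beta}\ \sup_{\alpha_1\ne\alpha_2}\frac{d(\gamma_{\alpha_1,\beta}(\kappa),\gamma_{\alpha_2,\beta}(\kappa))}{d(\alpha_1,\alpha_2)} .
$$
The space $\mathcal M$ is *stable at $\kappa$* if $C(\kappa)<\infty$.

By (2.1), $C(\kappa)/(\kappa-1)$ is nondecreasing. Also $C(2)\ge1$, since reflections are involutions. With overlap bound $\eta_0\in(0,1/2)$, Assumption 4.2 of Kurisu et al. (2024) therefore reads $C(1/\eta_0)<\infty$.

Consider outcomes $Y_i\in\mathcal M$, treatments $T_i\in\{0,1\}$ and covariates $X_i$, for $i=1,\dots,n$. Given a propensity model $e$ and an outcome model $\mu$, the doubly robust estimator for arm $k\in\{0,1\}$ is the Fréchet mean
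$$
\hat\Theta_k(\mu)=\operatorname*{arg\,min}_{\nu\in\mathcal M}\sum_{i=1}^n d^2\big(\nu,\gamma_{\mu(X_i),Y_i}(\kappa_{ki})\big),\qquad
\kappa_{1i}=\frac{T_i}{e(X_i)},\quad \kappa_{0i}=\frac{1-T_i}{1-e(X_i)} .
$$
The estimated treatment effect is the geodesic joining the estimates for the two arms.

**Proposition 2.1.** *Suppose that $\eta=\min_x\min\{e(x),1-e(x)\}$ is attained and positive. Then $C(1/\eta)$ is the smallest constant $C$, possibly infinite, for which*
$$
d\big(\hat\Theta_k(\mu),\hat\Theta_k(\tilde\mu)\big)\le \frac Cn\sum_{i=1}^n d\big(\mu(X_i),\tilde\mu(X_i)\big)
$$
*holds for both arms, all samples and all outcome models $\mu,\tilde\mu$.*

For spaces with boundary, Kurisu et al. (2024) slow the extension down. If $\zeta$ is the last point of $\mathcal M$ on the ray from $\alpha$ through $\beta$, they use
$$
\gamma_{\alpha,\zeta}\big(1-\{d(\beta,\zeta)/d(\alpha,\zeta)\}^{\kappa}\big). \tag{2.2}
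$$
The next result explains why we study the unmodified extension.

**Proposition 2.2.** *Let $\mathcal M$ be a closed bounded convex subset of a Hilbert space that is not contained in a line. For no $\kappa>1$ is (2.2) Lipschitz in $\alpha$ uniformly in $\beta$.*

## 3. Unbalanced assignment

Unless $e\equiv1/2$, the weight $1/\eta$ in Proposition 2.1 exceeds two.

**Theorem 3.1.** *A uniquely extendable Hadamard space is stable at some $\kappa>2$ if and only if it is isometric to a Hilbert space, of finite or infinite dimension. In that case $C(\kappa)=\kappa-1$ for all $\kappa>1$.*

No smoothness or local compactness is assumed. In particular, for SPD matrices of size at least two with the affine-invariant metric, no constant depending only on the overlap bound exists.

**Remark 3.1.** If geodesics may branch and the bound is required for all extensions, then taking $\alpha_1=\alpha_2$ shows that extensions are unique, so the theorem applies. A bound for one selected extension is weaker. In a tree without leaves, fix for each $\beta$ and each incoming direction one outgoing ray. The resulting rule is $(\kappa-1)$-Lipschitz in $\alpha$.

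## 4. Balanced assignment

### 4.1. Growth of Jacobi fields

Now let $\mathcal M$ be a Hadamard manifold. Stability at $2$ compares the growth of a Jacobi field on the two sides of a zero, and does not mention any rate. We first show that it nevertheless forces exact rates. For a positive semidefinite operator $\Lambda$, put $\operatorname{sh}_\Lambda(t)=\Lambda^{-1}\sinh(t\Lambda)$, read as $t$ on $\ker\Lambda$.

**Theorem 4.1.** *A Hadamard manifold is stable at $2$ if and only if there is a constant $c$ with the following property. Along each geodesic $\gamma$ there is a parallel field $\Lambda$ of symmetric positive semidefinite operators on $\dot\gamma^\perp$ such that*
$$
c^{-1}|\operatorname{sh}_\Lambda(t)J'(s)|\le|J(s+t)|\le c\,|\operatorname{sh}_\Lambda(t)J'(s)| \tag{4.1}
$$
*for all $s,t\in\mathbb R$ and all Jacobi fields with $J(s)=0$. One can take $c$ to depend only on $C(2)$, and $\Lambda$ commutes with $R(\cdot,\dot\gamma)\dot\gamma$.*

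In a symmetric space, (4.1) holds with $c=1$ and $\Lambda^2=-R(\cdot,\dot\gamma)\dot\gamma$. We call the eigenvalues of $\Lambda$ the *exponents* of $\gamma$.

### 4.2. Classification

To compare different geodesics we need one regularity condition.

**Assumption 4.1.** The tensors $R$ and $\nabla R$ are bounded on $\mathcal M$.

This is what we mean by bounded geometry. It holds for every homogeneous manifold and for every cover of a closed manifold.

**Theorem 4.2.** *Let $\mathcal M$ be a Hadamard manifold satisfying Assumption 4.1. Then $\mathcal M$ is stable at $2$ if and only if it is isometric to a product*
$$
\mathcal M_0\times\mathcal M_1\times\dots\times\mathcal M_r,\qquad r\ge0,
$$
*where $\mathcal M_0$ is a symmetric space, possibly a point, and $\mathcal M_1,\dots,\mathcal M_r$ are nearly hyperbolic.*

Every such manifold is bi-Lipschitz equivalent to a symmetric space, but the theorem says more than this. The hypothesis allows an arbitrarily large constant, and yet all factors other than the nearly hyperbolic ones are exactly symmetric. For example, a nonsymmetric perturbation of the complex hyperbolic metric inside a small ball destroys stability, while a small perturbation of this kind in real hyperbolic space preserves it.

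A compact quotient removes the remaining freedom.

**Corollary 4.1.** *Let $\mathcal M$ be the universal cover of a closed manifold of nonpositive curvature. Then $C(2)=1$ if $\mathcal M$ is symmetric, and $C(2)=\infty$ otherwise.*

The proof of Theorem 4.2 has three stages. On an irreducible nonsymmetric factor, Eberlein's theorem makes the exponents the same for all geodesics. If they are not all equal, an eigenspace of $\Lambda$ fibers each unit tangent sphere by great spheres. This fibration rules out a zero exponent, and in the case of positive exponents it forces $\nabla R=0$.

## 5. Discussion

For Hadamard manifolds of bounded geometry, Proposition 2.1 and Theorems 3.1 and 4.2 answer our question completely. For covariance matrices with the affine-invariant metric, for instance, the estimator never amplifies a change in the outcome model when $e\equiv1/2$. For any other propensity model, its worst-case amplification is infinite.

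These statements concern constants that do not depend on the data. On a bounded part of a Hadamard manifold, the unmodified extension is Lipschitz with a constant that depends on that part. This can suffice for asymptotic arguments, although the constant may be large. In the hyperbolic plane, a residual of length $r$ gives the transverse factor $\sinh((\kappa-1)r)/\sinh r$. Stability is also separate from identification, for which Kurisu et al. (2024) impose further conditions on Fréchet means.

Assumption 4.1 is used only in Appendix C. We do not know whether Theorem 4.2 holds without it, or what its analogue is for nonsmooth or infinite-dimensional Hadamard spaces.

## Appendix A. Proofs for Sections 2 and 3

*Verification of Example 2.2.* Write the Jacobi equation in a parallel frame as $J''=KJ$. Each geodesic spends a bounded time in the support of the perturbation, so $\int\|K-1\|\,dt\le c_0$ uniformly, in Frobenius norm. Let $V\ge0$ be the shape operator of the spheres about the initial point, so that $V'+V^2=K$. Then $W=V-\coth t$ satisfies $W(0+)=0$ and $W'+(V+\coth t)W=K-1$. Hence $\|W\|'\le-\|W\|+\|K-1\|$ almost everywhere, and $\int_0^\infty\|W\|\le c_0$. If $J(0)=0$ and $J\not\equiv0$, then $|(\log|J|)'-\coth t|\le\|W\|$. This gives the claim with $\chi=1$ and $c=e^{c_0}$. ∎

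*Proof of Proposition 2.1.* Each weight is $0$ or lies in $(1,1/\eta]$, so each pseudo-outcome is $C(1/\eta)$-Lipschitz in the fitted value. In a Hadamard space the Fréchet mean is $1$-Lipschitz for the $1$-Wasserstein distance (Sturm, 2003, Theorem 6.3), which gives the bound. Samples of identical units with weight $1/\eta$ show that no smaller constant works. ∎

*Proof of Proposition 2.2.* Intersect $\mathcal M$ with a plane to obtain a planar convex body. Take a boundary point $\zeta$ with a unique supporting line. For any small $\theta>0$ there is an interior point $\alpha$ such that the segment $[\alpha,\zeta]$ meets this line at angle $\theta$. Let $\beta$ be its midpoint and let $a=d(\alpha,\beta)$.

Rotate $\alpha$ about $\beta$ at unit speed. The distance $b$ from $\beta$ to the exit point of the ray starts at $a$, and its initial derivative has absolute value $\cot\theta$. The point (2.2) lies at distance $b-b^\kappa(a+b)^{1-\kappa}$ from $\beta$. At $b=a$, the derivative of this expression in $b$ is $1-(\kappa+1)2^{-\kappa}>0$. Any Lipschitz constant is thus at least $\{1-(\kappa+1)2^{-\kappa}\}\cot\theta$. Let $\theta\to0$. ∎

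*Proof of Theorem 3.1.* In a Hilbert space, $C(\kappa)=\kappa-1$. Conversely, let $C=C(\kappa)<\infty$ and $\lambda=(\kappa-1)^2>1$. For $p,x,y\in\mathcal M$, the function $f(t)=d(\delta_p^tx,\delta_p^ty)$ is convex, and $f(\lambda)\le C^2f(1)$ by (2.1). Comparing slopes gives, with $C'=(C^2-1)/(\lambda-1)$,
$$
\{1-C'(1-t)\}\,d(x,y)\le d(\delta_p^tx,\delta_p^ty)\le d(x,y),\qquad 0\le t\le1. \tag{A.1}
$$
Fix a unit speed ray $\sigma$ and $s>0$. Put $p=\sigma(r)$ and $t=1-s/r$, and let $r\to\infty$. Then $\delta_p^tx\to\sigma_x(s)$, where $\sigma_x$ is the unique ray from $x$ asymptotic to $\sigma$ (Bridson and Haefliger, 1999, II.8.2). By (A.1), the map $x\mapsto\sigma_x(s)$ preserves distances. It is onto, because rays extend backwards. It moves every point by $s$, so it is a Clifford translation, that is, an isometry of constant displacement. It takes $\sigma(0)$ to $\sigma(s)$, so the Clifford translations act transitively.

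A Hadamard space splits as $\mathcal M'\times\mathcal H$, where $\mathcal H$ is a Hilbert space and the sets $\{m\}\times\mathcal H$ are the orbits of the Clifford translations (Bridson and Haefliger, 1999, II.6.15). Hence $\mathcal M'$ is a point. ∎

## Appendix B. Proof of Theorem 4.1

If $J(s)=0$, the differential of the reflection through $\gamma(s)$ takes $J(s-t)$ to $J(s+t)$. It is isometric in the radial direction. So the reflections are $L$-Lipschitz, for $L\ge1$, exactly when
$$
|J(s+t)|\le L|J(s-t)|\qquad\text{for all }s,t\in\mathbb R\text{ and all }J\text{ with }J(s)=0. \tag{B.1}
$$
Clearly (4.1) implies (B.1). Assume (B.1). In this appendix, the constants in $\asymp$ and $\lesssim$ depend only on $L$.

In a parallel frame, the Jacobi equation along $\gamma$ is $J''=K(t)J$ with $K\ge0$. We use the following standard facts.

- The norm of a Jacobi field is convex.
- The *unstable* fields, bounded as $t\to-\infty$, are the solutions of $a'=Ua$. The *stable* fields, bounded as $t\to\infty$, are the solutions of $b'=Sb$. Here $S\le0\le U$ are symmetric, and $U'+U^2=K=S'+S^2$.
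- The kernel $V_0$ of $B=U-S$ is independent of $t$, and $K,U,S$ vanish on it.

On $V_0$ we set $\Lambda=0$, and (4.1) is exact there. We restrict to $V_0^\perp$ from now on. There $B>0$, and we write $|w|_B^2=\langle B(t)w,w\rangle$ for a vector at time $t$.

*Step 1: two reflections give a time shift.* Let $F'=UF$ and $G'=SG$, with $F(0)=G(0)=B(0)^{-1/2}$. The Wronskian $G^\top BF$ is constant and equals the identity. Therefore $Q=G^{-1}F$ satisfies
$$
Q=F^\top BF,\qquad Q^{-1}=G^\top BG,\qquad Q'=(G^\top G)^{-1},\qquad Q(0)=1. \tag{B.2}
$$
For $t\ge0$ we have $Q'(t)\ge B(0)$, so all eigenvalues of $Q(t)$ tend to infinity.

The field $J(t)=F(t)Q(s)^{-1}x-G(t)x$ vanishes at $s$. As $t\to\infty$, $G(t)$ is bounded and $|F(t)x|$ increases to infinity. The divergence is uniform over unit vectors $x$, by compactness. As $t\to-\infty$ the roles of $F$ and $G$ are exchanged. Apply (B.1) at $s$ and then at $0$. For all $x$, and all $t$ beyond a threshold depending on $s$, we get
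$$
|F(s+t)Q(s)^{-1}x|\asymp|G(s-t)x|\asymp|F(t-s)x|.
$$
Thus, for each $s\in\mathbb R$ and all large $t$,
$$
|F(t+2s)x|\asymp|F(t)Q(s)x|. \tag{B.3}
$$

*Step 2: a parallel splitting.* For $x\ne0$, let $\chi(x)=\limsup_{t\to\infty}t^{-1}\log|F(t)x|$. If $s>0$ and $Q(s)x=\lambda x$, then iterating (B.3) and using the monotonicity of $|F(t)x|$ gives
$$
\lambda\asymp e^{2s\chi(x)}. \tag{B.4}
$$
The sets $\{\chi\le c\}\cup\{0\}$ are subspaces. So $\chi$ is finite everywhere and takes finitely many values $\chi_1<\dots<\chi_m$. By (B.3), these subspaces are invariant under every $Q(s)$. Since $Q(s)$ is symmetric, so are their successive orthogonal complements $D_1,\dots,D_m$, and $\chi=\chi_i$ on $D_i\setminus\{0\}$. By (B.4), all eigenvalues of $Q(s)|_{D_i}$ are $\asymp e^{2\chi_is}$ for $s>0$. In particular $\chi_i>0$.

By (B.2), $G^\top G$ is block diagonal for the $D_i$, and so is its derivative $2G^\top SG$. The spaces $V_i(t)=G(t)D_i=F(t)D_i$ are therefore mutually orthogonal and invariant under $S(t)$. Since $G'=SG$, they do not depend on $t$. They are then also invariant under $U=F'F^{-1}$ and under $K=S'+S^2$.

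The $V_i$ are the successive orthogonal complements in the filtration of unstable fields by growth rate. They and the $\chi_i$ are thus independent of the choice of time origin. So (B.2) gives, for unstable $a$ and stable $b$ with values in $V_i$ and for all $s,t$,
$$
|a(t)|_B\asymp e^{\chi_i(t-s)}|a(s)|_B,\qquad |b(t)|_B\asymp e^{-\chi_i(t-s)}|b(s)|_B. \tag{B.5}
$$

*Step 3: the size of $B$.* Work in $V_i$ and write $\chi=\chi_i$. Let $\rho_-(t)$ and $\rho_+(t)$ be the smallest and largest eigenvalues of $B(t)$. A Jacobi field vanishing at $s$ has the form $J=a-b$ with $a(s)=b(s)=w$. By (B.5), there is $c_1=c_1(L)>0$ such that
$$
|J(s\pm t)|_B\asymp e^{\chi t}|w|_B,\qquad \chi t\ge c_1. \tag{B.6}
$$
Both maps $w\mapsto J(s\pm t)$ are bijections of $V_i$. By (B.1) and (B.6), the Rayleigh quotients $|J|_B^2/|J|^2$ at $s+t$ and $s-t$ are comparable. Hence $\rho_\pm(t')\asymp\rho_\pm(t'')$ whenever $|t'-t''|\ge2c_1/\chi$. Passing through a distant third time gives $\rho_\pm(t)\asymp\rho_\pm:=\rho_\pm(0)$ for all $t$.

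Let $a(0)$ be a unit eigenvector for $\rho_-$. The convex function $|a|$ has slope at most $\rho_-$ at $0$, so $|a(t)|\ge1/2$ at $t=-1/(2\rho_-)$. At this time (B.5) gives $\rho_-\lesssim e^{-\chi/\rho_-}\rho_-$. Hence $\chi\lesssim\rho_-$.

Next let $w$ be a unit eigenvector for $\rho_+$. One of $\langle Uw,w\rangle$ and $-\langle Sw,w\rangle$ is at least $\rho_+/2$. By convexity, the fields with $a(0)=b(0)=w$ satisfy $\max\{|a(1/\chi)|,|b(-1/\chi)|\}\ge\rho_+/(2\chi)$. Now (B.5) gives $\rho_-\rho_+^2/\chi^2\lesssim\rho_+$, and so $\rho_+\lesssim\chi$. We conclude that on $V_i$
$$
B\asymp\chi_i,\qquad |a(t)|\asymp e^{\chi_i(t-s)}|a(s)|,\qquad|b(t)|\asymp e^{-\chi_i(t-s)}|b(s)|. \tag{B.7}
$$

*Step 4: conclusion.* Set $\Lambda=\chi_i$ on $V_i$. Since $J'(s)=B(s)w$, (B.6) and (B.7) give (4.1) on $V_i$ for $\chi_i|t|\ge c_1$. By convexity, on either side of $0$ the ratio $|J(s+t)|/|t|$ is nondecreasing in $|t|$ and starts from $|J'(s)|$. This gives (4.1) for smaller $|t|$. Summing over the orthogonal spaces $V_0,\dots,V_m$ completes the proof. ∎

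## Appendix C. Proofs of Theorem 4.2 and Corollary 4.1

Reflections of a product act factor by factor, and nearly hyperbolic manifolds satisfy (B.1). This proves sufficiency in Theorem 4.2.

For necessity, note that the de Rham factors inherit both stability and Assumption 4.1. We therefore assume in Sections C.1–C.4 that $\mathcal M$ is irreducible, nonsymmetric and stable at $2$, and that it satisfies Assumption 4.1. We must show that it is nearly hyperbolic.

Let $\pi:T^1\mathcal M\to\mathcal M$ be the unit tangent bundle with the Sasaki metric, and let $\phi_t$ be the geodesic flow. We write $\nabla$ also for the induced connection on $\pi^*T\mathcal M$. The operators $\Lambda,U,S,B$ are now functions of $v\in T^1\mathcal M$ acting on $v^\perp$. They are bounded, by Riccati comparison. The operators $U$ and $S$ are continuous, and horospheres are $C^2$ (Heintze and Im Hof, 1977).

### C.1. The exponents are constant

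**Lemma C.1.** *The field $\Lambda$ is uniformly continuous with respect to parallel transport along paths in $T^1\mathcal M$. Its eigenvalues and their multiplicities do not depend on $v$.*

*Proof.* Let $\Sigma_t(v)$ be the operator on $v^\perp$ with quadratic form $w\mapsto|J(t)|^2$, where $J(0)=0$ and $J'(0)=w$. The logarithm is operator monotone and $\Lambda$ is bounded. Hence (4.1) gives, uniformly in $v$,
$$
\Big\|\frac1{2|t|}\log\Sigma_t(v)-\Lambda(v)\Big\|=O\Big(\frac{\log|t|}{|t|}\Big),\qquad |t|\to\infty .
$$
For fixed $t$ we have $\Sigma_t\ge t^2$. Also $\nabla\Sigma_t$ is bounded, as one sees by differentiating the Jacobi equation and using Assumption 4.1. This proves uniform continuity. Negative $t$ shows that $\Lambda(-v)=\Lambda(v)$.

Let $v$ and $v'$ be asymptotic. Consider the geodesic from $\pi(v)$ to $\pi(\phi_tv')$ as $t\to\infty$. Its initial vector tends to $v$, and the angle between its final vector and $\phi_tv'$ tends to zero. The spectrum of $\Lambda$ is constant along geodesics, so uniform continuity shows that $v$ and $v'$ have the same spectrum.

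The spectrum is thus a continuous function on the sphere at infinity, invariant under all reflections. Eberlein (1988) proved that an irreducible Hadamard manifold is symmetric if its sphere at infinity has a nonempty proper closed subset invariant under all reflections. Applying this to a level set shows that the spectrum is constant. ∎

### C.2. Brackets and great sphere fibrations

The following use of invariant tensors goes back to Kanai (1988) and Feres and Katok (1989). For the Grassmannian description of great sphere fibrations, compare Gluck et al. (1983).

Identify the orthogonal complement of the flow direction in $T_vT^1\mathcal M$ with $v^\perp\oplus v^\perp$, so that $d\phi_t(J(0),J'(0))=(J(t),J'(t))$. The first component is $d\pi$. Put
$$
w^+=(w,Uw),\qquad w^-=(w,Sw),\qquad\text{so that}\quad w^+-w^-=(0,Bw).
$$
Let $E_{\pm\chi_i}=\{w^\pm:w\in V_i\}$ and $E_0=V_0\oplus V_0$, and let $E_c=0$ for all other $c$. These spaces span $v^\perp\oplus v^\perp$. By (B.7), a nonzero $\xi\in E_c$ has $|d\phi_t\xi|=e^{ct+o(|t|)}$ as $t\to\pm\infty$.

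Let $Z$ be the eigenbundle of one exponent, and suppose that its orthogonal complement $N$ in $v^\perp$ is nonzero. Call $Z$ *regular* if the orthogonal projection $P$ onto $Z$ is $C^1$ with $\nabla P$ bounded. In that case $\hat Z=Z\oplus Z$ and $\hat N=N\oplus N$ are $C^1$ distributions invariant under the flow. Projecting Lie brackets defines skew, flow-invariant tensors
$$
\tau_N:\hat N\times\hat N\to\hat Z,\qquad\tau_Z:\hat Z\times\hat Z\to\hat N .
$$
For vector fields $\xi=(w_1,w_2)$ and $\tilde\xi=(\tilde w_1,\tilde w_2)$, the horizontal and vertical parts of the bracket are
$$
\nabla_\xi\tilde w_1-\nabla_{\tilde\xi}w_1\qquad\text{and}\qquad\nabla_\xi\tilde w_2-\nabla_{\tilde\xi}w_2-R(w_1,\tilde w_1)v. \tag{C.1}
$$
So both tensors are bounded. If $\xi\in E_c$ and $\tilde\xi\in E_{c'}$ lie in the domain of either tensor $\tau$, invariance gives $|d\phi_t\tau(\xi,\tilde\xi)|\le e^{(c+c')t+o(|t|)}$. Letting $t\to\infty$ excludes components with exponent above $c+c'$, and $t\to-\infty$ excludes those below. Hence
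$$
\tau(E_c,E_{c'})\subset E_{c+c'}. \tag{C.2}
$$

**Lemma C.2.** *Suppose that $Z$ is regular and $\tau_Z=0$. Put $\ell(v)=\mathbb Rv\oplus Z(v)$.*

*(i) We have $\ell(u)=\ell(v)$ for every unit vector $u\in\ell(v)$.*

*(ii) For each such subspace $\ell$ there are a vector space $\mathcal W$ and linear maps $\epsilon_u:\mathcal W\to N=\ell^\perp$, depending linearly on $u\in\ell$ and invertible for $u\neq0$, with the following property. For a unit vector $v\in\ell$ and $z\in Z(v)$, the operator $I_z=I(v,z)=\epsilon_z\epsilon_v^{-1}$ satisfies*
$$
I_zw=(\nabla_{(0,w)}z)_N,\qquad\big\langle d\pi\,\tau_N((0,w),\xi),z\big\rangle=-\langle I_zw,d\pi\,\xi\rangle \tag{C.3}
$$
*for $w\in N$ and $\xi\in\hat N$. Here $z$ is extended to any local section of $Z$, and the subscript $N$ denotes projection.*

*(iii) For $z\ne0$, the operator $I_z$ has no real eigenvalue.*

*Proof.* Fix $x\in\mathcal M$ and regard $\ell$ as a $C^1$ map from the sphere $T^1_x\mathcal M$ to a Grassmannian. Its differential is
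$$
d\ell_v(w)\in\operatorname{Hom}(\ell(v),N(v)),\qquad d\ell_v(w)y=(\nabla_{(0,w)}y)_N .
$$
In particular $d\ell_v(w)v=w_N$. By (C.1) and $\tau_Z=0$, we have $d\ell_v(w)=0$ for $w\in Z(v)$. So $\ell$ has constant rank $\dim N$. The level set through $v$ is then a compact submanifold of dimension $\dim Z\ge1$. It lies in the unit sphere of $\ell(v)$, which is connected and has the same dimension. This proves (i).

By the constant rank theorem, the image $\mathcal W$ of $d\ell_u$ is the same at all points $u$ of this level set. Let $\epsilon_u$ be evaluation at $u$. For unit $u$, its inverse is $d\ell_u|_N$. This gives the first formula in (C.3), and the second follows from (C.1). Finally, $I_z-r=\epsilon_{z-rv}\epsilon_v^{-1}$ is invertible for every real $r$, which is (iii). ∎

### C.3. There is no zero exponent

**Lemma C.3.** *All exponents are positive.*

*Proof.* Suppose that $Z=V_0\ne0$. Then $N\neq0$, since otherwise $\mathcal M$ would be flat.

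We first check that $Z$ is regular. Let $\bar K(v)=\int_{-r}^rK(t)\,dt$, computed in a parallel frame along the geodesic of $v$. It vanishes on $Z$. For a parallel unit field $w$ and $\varphi(t)=1-|t|/r$, the Riccati equation gives
$$
(\varphi^2\langle Sw,w\rangle)'\le\varphi'^2+\varphi^2\langle Kw,w\rangle,
$$
and likewise for $U$. Integrating over $[0,r]$ and $[-r,0]$, respectively, yields $B\le2/r+\bar K$. By (B.7), for a fixed large $r$ the operator $\bar K$ is uniformly positive on $N$. So $P$ is a spectral projection of $\bar K$ with a uniform gap. As $\nabla\bar K$ is bounded, $Z$ is regular.

By (C.2), $\tau_Z=0$ and $\tau_N(w^+,\tilde w^+)=\tau_N(w^-,\tilde w^-)=0$ for $w,\tilde w\in N$. Fix $z\ne0$ in $Z$ and put $\omega=\langle d\pi\,\tau_N(\cdot,\cdot),z\rangle$. By (C.3),
$$
-\langle I_zBw,\tilde w\rangle=\omega(w^+-w^-,\tilde w^+)=\omega(\tilde w^+,w^-)=\omega(\tilde w^+-\tilde w^-,w^-)=-\langle I_zB\tilde w,w\rangle .
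$$
Thus $I_zB$ is symmetric. Since $B>0$ on $N$, the eigenvalues of $I_z$ are real. This contradicts Lemma C.2(iii). ∎

### C.4. There is only one exponent

Suppose that there are at least two distinct exponents. Let $Z$ be the eigenbundle of the largest one, $\chi$. We show that $\nabla R=0$, contrary to our standing assumption.

*Step 1: $Z$ is regular.* We use the stable holonomy of the frame flow (cf. Brin and Pesin, 1974). The projection $P$ is a fixed polynomial in $\Lambda$, so it is uniformly continuous and parallel along the flow.

Let $v(r)$ be a $C^1$ curve in a strong stable leaf, and let $J_r$ be the stable Jacobi field along $\gamma_r(t)=\pi(\phi_tv(r))$ given by this variation. By Lemma C.3 and (B.7), $J_r$ and $J_r'$ decay exponentially at a uniform rate. Transport a vector in parallel along $\gamma_0$ up to time $t$, then along $r\mapsto\gamma_r(t)$, and then back along $\gamma_r$. The resulting map $h_t(r)$ satisfies
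$$
\nabla_rh_t=-\Omega_t\,h_t,\qquad\Omega_t=\int_0^tR(\dot\gamma_r,J_r)\,ds,
$$
where the integrand is transported back to time $0$. As $t\to\infty$, $\Omega_t$ converges uniformly to some $\Omega$, and $h_t$ converges to a solution $h$ of $\nabla_rh=-\Omega h$. The length of $r\mapsto\phi_tv(r)$ tends to zero. Uniform continuity therefore gives $P(v(r))h(r)=h(r)P(v(0))$, and so
$$
\nabla_{\dot v}P=P\Omega-\Omega P .
$$
This derivative is linear in $\dot v$, bounded by a constant times $|\dot v|$, and jointly continuous in $(v,\dot v)$. The same holds along strong unstable leaves, and the derivative along the flow is zero.

These three foliations have $C^1$ leaves and continuous, complementary tangent spaces. Nearby points are joined by a path with one piece in each, of total length comparable to their distance. Along such a path the tangent spaces and the partial derivatives are nearly constant. Hence $P$ is $C^1$, and $\nabla P$ is bounded.

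*Step 2: $I_z^2=-1$ for unit $z$.* The exponents on $\hat N$ are nonzero and lie in $(-\chi,\chi)$. So (C.2) gives $\tau_Z=0$, and Lemma C.2 applies. It also gives, for $w,\tilde w\in N$,
$$
\tau_N(w^+,\tilde w^-)=0,\qquad\tau_N(w^+,\tilde w^+)\in E_\chi,\qquad\tau_N(w^-,\tilde w^-)\in E_{-\chi}.
$$
Put $M_z=I_zB$, and define $A(w,\tilde w)\in Z$ by $\langle A(w,\tilde w),z\rangle=-\langle M_zw,\tilde w\rangle$. Insert $w^+-w^-=(0,Bw)$ into (C.3), first with $\xi=\tilde w^+$ and then with $\xi=\tilde w^-$. This gives
$$
\tau_N(w^+,\tilde w^+)=A(w,\tilde w)^+,\qquad\tau_N(w^-,\tilde w^-)=-A(w,\tilde w)^-. \tag{C.4}
$$
In particular $M_z$ is skew. Thus $I_z$ is similar to the skew operator $B^{-1/2}M_zB^{-1/2}$, so it is diagonalizable over $\mathbb C$ with imaginary eigenvalues.

The same is true of
$$
I\Big(\frac{v+z}{\sqrt2},\frac{z-v}{\sqrt2}\Big)=(I_z-1)(I_z+1)^{-1}.
$$
For real $y$, the number $(iy-1)/(iy+1)$ is imaginary only if $y=\pm1$. Hence $I_z^2=-1$.

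*Step 3: an identity for $B$.* Work in a parallel frame along a geodesic. By (C.4) and the invariance of $\tau_N$, the map $A$ takes pairs of unstable fields to unstable fields, and pairs of stable fields to stable fields. Differentiating these two statements gives, for parallel $z$,
$$
M_z'=M_{Uz}-M_zU-UM_z=M_{Sz}-M_zS-SM_z. \tag{C.5}
$$
Subtracting yields $I_{Bz}=I_zB+BI_z$. Let $z$ be a unit eigenvector of $B|_Z$ with eigenvalue $\rho$. Multiplying by $I_z^{-1}$ and taking traces gives $\rho\dim N=2\operatorname{tr}(B|_N)$. So $B|_Z$ is the scalar $\rho$.

Skewness of $M_z$ means $I_zB=-BI_z^\top$. Hence $\rho I_z=B(I_z-I_z^\top)$. Multiplying on the right by $-I_z$, we obtain
$$
\rho=B\,(1+I_z^\top I_z)\quad\text{on }N,\qquad |z|=1. \tag{C.6}
$$
In particular, $H(v)=I_z^\top I_z$ does not depend on the unit vector $z\in Z(v)$.

*Step 4: $H=1$.* Suppose first that $\dim Z\ge2$, and take orthonormal vectors $v,z,z'\in\ell$. Since $I(z,v)=I(v,z)^{-1}=-I(v,z)$, we have $H(z)=H(v)$. From $I(v,z')=I(z,z')I(v,z)$ it follows that
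$$
H(v)=I_z^\top H(z)I_z=I_z^\top I_z^\top I_zI_z=1 .
$$

Now suppose that $\dim Z=1$. By Step 2, $q=\dim\mathcal M$ is even and at least four. Identify $T_x\mathcal M$ with $\mathbb R^q$. The unit sphere is simply connected, so $Z$ has a $C^1$ unit section on it. Extend this section to a map $j$ on $\mathbb R^q\setminus\{0\}$ that is positively homogeneous of degree one. By Lemma C.2(i), $j$ is a rotation by a right angle on each plane $\ell$. For unit $v$ and $w\in N(v)$, the vector $dj_v(w)$ is orthogonal to $v$ and to $j(v)$, so it equals $I_{j(v)}w$. Thus $(dj)^2=-1$ everywhere.

The graph $\{y+ij(y):y\ne0\}\subset\mathbb C^q$ is therefore a $C^1$ submanifold with complex tangent spaces, and hence a complex submanifold. It is a union of punctured complex lines, one for each plane $\ell$. Its projectivization $\mathcal Q$ is a compact connected complex submanifold of $\mathbb{CP}^{q-1}$, and is algebraic by Chow's theorem.

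We now use the argument of Prill (1967). The Hopf circle bundle over $\mathcal Q$ has total space $S^{q-1}$. By the Gysin sequence, multiplication by the hyperplane class is an isomorphism $H^k(\mathcal Q;\mathbb Z)\to H^{k+2}(\mathcal Q;\mathbb Z)$ for $0\le k\le q-4$. So the top power of this class generates $H^{q-2}(\mathcal Q;\mathbb Z)$. Hence $\mathcal Q$ has degree one and is a linear subspace. It follows that $j$ is linear. As $j$ preserves norms, $I_{j(v)}=j|_N$ is orthogonal, and again $H=1$.

*Step 5: the curvature is parallel.* By (C.6), $B=\rho$ on $Z$ and $B=\rho/2$ on $N$. On each block $U$ and $S$ commute, so $B'=S^2-U^2$ gives $U+S=-\rho'/\rho$. Therefore
$$
U|_Z=\frac\rho2-\frac{\rho'}{2\rho},\qquad U|_N=\frac\rho4-\frac{\rho'}{2\rho}.
$$
Equation (C.5) becomes $M_z'=\{\rho'/(2\rho)\}M_z$. Along the geodesic, the operator norm of $M_z$ is thus proportional to $\rho^{1/2}$. But for unit $z$ we have $M_z=(\rho/2)I_z$ with $I_z$ orthogonal, so this norm equals $\rho/2$. Hence $\rho$ is constant along the geodesic, and $U$ and $K=U'+U^2$ are parallel.

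We have shown that $(\nabla_vR)(\cdot,v)v=0$ for all $v$. This implies $\nabla R=0$ (Besse, 1978, Proposition 2.35), the desired contradiction.

So $\Lambda$ is one positive scalar, the same for all geodesics. By (4.1), $\mathcal M$ is nearly hyperbolic. This proves Theorem 4.2. ∎

### C.5. Proof of Corollary 4.1

Suppose that $C(2)<\infty$ and that $\mathcal M_1$ is a nonsymmetric irreducible factor, of dimension $q$. By the preceding proof, $\mathcal M_1$ is nearly hyperbolic.

We first show that $\mathcal M_1$ itself covers a closed manifold. The universal cover of a closed nonpositively curved manifold is the product of a symmetric space and a manifold with discrete isometry group (Eberlein, 1982, Proposition 4.1). So the isometry group $\Gamma$ of $\mathcal M_1$ is discrete. It is cocompact, because a finite index subgroup of the deck group preserves the de Rham factors.

Since $\mathcal M_1$ is bi-Lipschitz equivalent to $\mathbb H^q$, the group $\Gamma$ acts properly, cocompactly and isometrically on $\mathbb H^q$. This follows from Tukia (1986) for $q\ge3$, and from uniformization for $q=2$. The kernel of the action is finite. Its fixed set in $\mathcal M_1$ is a nonempty, complete, totally geodesic and $\Gamma$-invariant submanifold, so by cocompactness it is all of $\mathcal M_1$. Thus $\Gamma$ is linear, and Selberg's lemma provides a closed manifold quotient of $\mathcal M_1$.

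By (B.7), the geodesic flow of this quotient is Anosov. It multiplies the length of every unstable vector by $e^{\chi t}$, and of every stable vector by $e^{-\chi t}$, up to a fixed factor.

If $q=2$, Pesin's formula and Ruelle's inequality show that the Liouville and topological entropies both equal $\chi$. On a closed surface of negative Euler characteristic without focal points, equality of these entropies implies constant curvature (Katok, 1982).

If $q\ge3$, the flow is a uniformly quasiconformal contact Anosov flow in dimension at least five. By Sadovskaya (2005), such a flow is smoothly conjugate to the geodesic flow of a closed manifold of constant negative curvature, up to finite covers and a time change by a closed one-form. The time change adds to each period the integral of the form over the orbit. Both geodesic flows assign the same period to a free homotopy class and to its inverse. So these integrals vanish, the form is exact, and the time change is itself a smooth conjugacy. A closed manifold of dimension at least three whose geodesic flow is $C^1$ conjugate to that of a negatively curved locally symmetric manifold is isometric to it (Besson et al., 1995).

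In both cases $\mathcal M_1$ has constant curvature, a contradiction. Hence $\mathcal M$ is symmetric and $C(2)=1$. ∎
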